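\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\wh}{\mathrm{w}}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Optimal spectral shrinkage with whitening\\ for general noise distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spectral shrinkage after noise whitening when the covariance of the noise is known and its distribution is not. The optimal shrinkers depend on weighted inner products of singular vectors, which Leeb and Romanov evaluated for Gaussian noise. We evaluate them, in terms of observable quantities, for any noise with uniformly square integrable marginals and bounded operator norm. The noise coordinates may be dependent, their quadratic forms need not concentrate, and the signal may have repeated, critical or subcritical spikes. The resulting shrinkers have no tuning parameters and attain the oracle loss for denoising, covariance estimation and out-of-sample prediction. The main step is to show that the leading sample eigenvalues are always separated by much more than $1/n$. For noise with the Gaussian operator norm and column lengths, we also give closed formulas, and a necessary and sufficient condition for them to agree with the Gaussian ones. When this condition fails, the Gaussian shrinker can be worse than the zero estimator.
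\end{abstract}

\section{Introduction}

A common way to denoise a low-rank matrix in heteroscedastic noise is to whiten the noise, shrink the singular values, and undo the whitening. The error is measured in the original coordinates, so the best singular values depend on \emph{weighted} inner products of the whitened singular vectors. Leeb and Romanov \cite[Theorem 3.1]{LR} computed these for Gaussian noise and deduced the optimal shrinker. Their proof uses rotational invariance, and they left non-Gaussian noise as an open problem.

Whitening only fixes second moments. If the noise level varies between observations, or the noise is a mixture, the whitened spectrum need not follow the Marchenko--Pastur law. The position of an outlier may then depend on the direction of the signal, and the noise may produce outliers of its own. We show that optimal shrinkage is nevertheless possible with no information beyond the noise covariance.

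\subsection{Overview of results}

\subsubsection{Weighted inner products for general noise}
Theorem \ref{thm-main} expresses the weighted inner products between the signal and the leading singular vectors through leave-one-out statistics. It assumes no limiting spectrum and no spectral gap. Instead we prove that the leading eigenvalue gaps are much larger than $1/n$, which makes the leading singular vectors stable under deletion of an observation.

\subsubsection{Optimal shrinkage}
Theorem \ref{thm-shrink} gives shrinkers that match an oracle which knows the signal and chooses the best coefficients for the given sample. As in \cite{LR}, the comparison is with estimators built on the top $r$ whitened singular vectors.

\subsubsection{The scope of the Gaussian formulas}
Theorem \ref{thm-closed} treats whitened noise whose operator norm and typical column length are the Gaussian ones. Three of the four conclusions of \cite[Theorem 3.1]{LR} then hold unchanged. The fourth acquires an explicit correction, which vanishes for all signals exactly when one quadratic form concentrates. All our limits are in probability, whereas those of \cite{LR} are almost sure.

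\subsection{Related work}

\subsubsection{Shrinkage with heteroscedastic noise}
Leeb \cite{Leeb} extended \cite{LR} to two-sided weights and non-diagonal coefficient matrices, and conjectured that the formulas persist beyond orthogonally invariant noise. Whitening by an estimated covariance is studied in \cite{GLR}. The shrinkers of \cite{DLS,SW} allow non-Gaussian noise built from independent entries. OptShrink \cite{Nad} allows general noise spectra, for randomly oriented signals and unweighted loss. Zhang and Mondelli \cite{ZM} show that for Gaussian noise and iid priors one can gain by leaving the class of whitened shrinkers; we do not pursue that direction.

\subsubsection{Noise with dependent coordinates}
Conditions for the Marchenko--Pastur law and for convergence of the largest eigenvalue appear in \cite{Ada,Yas,CT}. Recent local laws and edge universality results \cite{FMPW,MM,CL} are much finer than our statements, but require all quadratic forms of the noise to concentrate at essentially the Gaussian rate. Quantitative bounds on eigenvalue gaps are known for independent entries \cite{NTV}.

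\subsubsection{Cross-validation}
Correcting sample eigenvalues by leave-one-out scores or sample splitting is an established idea \cite{KHS,Lam,Bartz}. What we add is a proof of leave-one-out stability in this generality, and a formula for the right singular vectors that converts out-of-sample information into the in-sample shrinker. The stability proof borrows from learning theory the link between uniform convergence and stability \cite{SSSS}.

\subsection{Outline of the paper}
Section \ref{sec-prelim} sets up the model and the statistics we use. Section \ref{sec-theory} states the asymptotic results, Section \ref{sec-shrink} derives the shrinkers, and Section \ref{sec-concl} lists open questions. The two asymptotic theorems are proved in the appendices.

\section{Preliminaries}\label{sec-prelim}

\subsection{The observation model}
The data are iid vectors $Y_j=X_j+\ep_j\in\R^p$, $1\le j\le n$. The signal $X_j$ and noise $\ep_j$ are independent and centered, with covariances $\Sigma_x$ and $\Sigma_\ep$, and $\Sigma_\ep$ is known. Their laws may change with $n$. Put
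\[
W=\Sigma_\ep^{-1/2},\quad Y_j^\wh=WY_j,\quad X_j^\wh=WX_j,\quad G_j=W\ep_j,\quad \Sigma_x^\wh=W\Sigma_xW .
\]
The matrices $X,X^\wh,Y^\wh,G$ have the corresponding vectors, divided by $\sqrt n$, as columns. The singular triples of $Y^\wh$ are $(\sigma_i,\hat u_i,\hat v_i)$, with $\sigma_1\ge\sigma_2\ge\cdots$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $a\sim b$ when $\|a-b\|\to0$ in probability.

\subsubsection{The asymptotic assumptions}
The following are assumed throughout.
\begin{enumerate}
\item $p/n\to\gamma\in(0,\infty)$, and the spectrum of $\Sigma_\ep$ lies in a fixed interval $[a_{\min},a_{\max}]\subset(0,\infty)$.
\item The variables $\|X_1\|^2$ and $\ip{a}{G_1}^2$, over all $n$ and all unit vectors $a$, are uniformly integrable.
\item $\|G\|=O_P(1)$.
\end{enumerate}
The conditions on the noise hold if the marginals $\ip a{G_1}$ are uniformly subgaussian. They also hold if the marginals have bounded moments of some order above two and $\|G_1\|^2\le Cp$ \cite{Tik}. The rank of $\Sigma_x$ is not restricted.

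\subsection{Review of the Gaussian spiked model}\label{sec-gauss}
In the spiked model, $X_j^\wh=\sum_{k=1}^r\ell_k^{1/2}z_{jk}u_k$. Here the $u_k$ are deterministic and orthonormal, $\ell_1>\dots>\ell_r>0$ are fixed, and $(z_{j1},\dots,z_{jr})$ has identity covariance. Let $v_k=(z_{jk})_{j\le n}/\sqrt n$, $\theta_k=1/\max(\ell_k,\sqrt\gamma)$, and
\[
\lambda_k^*=(1+1/\theta_k)(1+\gamma\theta_k),\qquad
c_k^2=1-s_k^2=\frac{1-\gamma\theta_k^2}{1+\gamma\theta_k},\qquad
\tilde c_k^2=\frac{1-\gamma\theta_k^2}{1+\theta_k}.
\]
Let $A$ be positive definite with bounded norm, and $\mu_a=\tr(A)/p$. For Gaussian noise, \cite[Theorem 3.1]{LR} gives
\begin{gather}
\sigma_k^2\sim\lambda_k^*,\qquad \ip{Au_k}{\hat u_k}^2\sim c_k^2(u_k^\top Au_k)^2,\qquad \ip{v_l}{\hat v_k}^2\sim\delta_{kl}\tilde c_k^2,\label{g1}\\
\hat u_k^\top A\hat u_k\sim c_k^2\,u_k^\top Au_k+s_k^2\mu_a.\label{g2}
\end{gather}
The shrinker of \cite{LR} solves \eqref{g2}, with $A=\Sigma_\ep$, for the unknown $u_k^\top Au_k$.

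\subsection{Leave-one-out statistics}
We write $\avg_j$ for $n^{-1}\sum_{j=1}^n$. Let $\hat u_k^{(j)}$ be the $k$th left singular vector of $Y^\wh$ with column $j$ deleted, signed so that $\ip{\hat u_k^{(j)}}{\hat u_k}\ge0$. For symmetric matrices $A,B$, define
\begin{align}
\Psi_{kl}(A,B)&=\avg_j\ip{A\hat u_k^{(j)}}{Y_j^\wh}\ip{B\hat u_l^{(j)}}{Y_j^\wh}-\ip{A\hat u_k}{B\hat u_l},\label{psi}\\
\hat w_{jk}&=1+\frac1n\sum_{i>k}\frac{\ip{Y_j^\wh}{\hat u_i}^2}{\sigma_k^2-\sigma_i^2}.\label{what}
\end{align}
We will see that $\hat w_{jk}$ is the factor by which including observation $j$ inflates its own $k$th score. We average these factors after a data-driven truncation:
\begin{equation}\label{omega}
\hat\omega_k=\avg_j(\hat w_{jk}\wedge M_k),\qquad
M_k=\sup\bigl\{M\ge0:\ \Psi_{kk}(I,I)\avg_j(\hat w_{jk}\wedge M)^2\le2\sigma_k^2\bigr\}\in[0,\infty].
\end{equation}
If leading singular values coincide, these statistics may be defined arbitrarily. That event will be shown to have vanishing probability.

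\section{Asymptotic theory}\label{sec-theory}

Under assumptions 1--3 the quantities in \eqref{g1} need not have limits. Our main result gives observable equivalents instead.

\begin{thm}\label{thm-main}
Fix $k,l\ge1$, and let $A,B$ be deterministic symmetric matrices of bounded norm. Then:
\begin{enumerate}
\item The leading singular values are separated, and the singular vectors are stable:
\[
n(\sigma_k^2-\sigma_{k+1}^2)\to\infty\ \text{ in probability},\qquad \hat u_k^{(1)}\sim\hat u_k.
\]
\item The left singular vectors satisfy
\[
\hat u_k^\top A\,\Sigma_x^\wh B\,\hat u_l\sim\Psi_{kl}(A,B).
\]
\item We have $\hat\omega_k=O_P(1)$, and the right singular vectors satisfy
\[
X^\wh\hat v_k\sim\frac{\hat\omega_k}{\sigma_k}\,\Sigma_x^\wh\hat u_k.
\]
\end{enumerate}
\end{thm}

For a single spike, parts 2 and 3 give
\[
\ell_1\ip{Au_1}{\hat u_1}^2\sim\Psi_{11}(A,A),\qquad \ip{v_1}{\hat v_1}^2\sim\hat\omega_1^2\,\Psi_{11}(I,I)/\sigma_1^2 .
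\]
These replace the last two formulas in \eqref{g1}. The next result describes when the Gaussian formulas themselves survive.

\begin{thm}\label{thm-closed}
Consider the spiked model of Section \ref{sec-gauss}, and suppose $\|G\|\sim1+\sqrt\gamma$ and $\|G_1\|^2/p\sim1$. Let $A$ be deterministic and symmetric with bounded norm, and let $k,l\le r$.
\begin{enumerate}
\item The limits \eqref{g1} hold, and
\begin{equation}\label{corrected}
\hat u_k^\top A\hat u_k\sim c_k^2\,u_k^\top Au_k+s_k^2\,\hat\mu_k(A),\qquad
\hat\mu_k(A)=\sum_{j=1}^n\hat v_{jk}^2\,\frac{\ip{Y_j^\wh}{AY_j^\wh}}{p}.
\end{equation}
\item Let $\T(B)=\E[G_1G_1^\top\ip{G_1}{BG_1}/\|G_1\|^2]$, with $0/0=0$. If $\ell_k>\sqrt\gamma$, then
\begin{equation}\label{series}
\hat u_k^\top A\hat u_k\sim c_k^2\,u_k^\top Au_k+s_k^2\mu_a+c_k^2\sum_{i\ge1}(\gamma/\ell_k^2)^i\,u_k^\top\T^i(A-\mu_aI)u_k.
\end{equation}
\item Formula \eqref{g2} holds for every spiked signal if and only if $\ip{G_1}{AG_1}/p\sim\mu_a$.
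\end{enumerate}
\end{thm}

\begin{rmk}
Suppose $G_1$ is log-concave, or has iid entries from a fixed law with finite fourth moment. Then the hypotheses, and the condition in part 3, hold by \cite[Propositions 1.3, 1.4 and Corollary 1.8]{CT}. So \eqref{g1} and \eqref{g2} extend to these cases, including singular vectors at the bulk edge.
\end{rmk}

Theorems \ref{thm-main} and \ref{thm-closed} are proved in Appendices \ref{app-main} and \ref{app-closed}.

\section{Optimal spectral shrinkage with whitening}\label{sec-shrink}

\subsection{Denoising, covariance estimation and prediction}
Fix the number $r$ of retained components, and let $\hat U=[\hat u_1,\dots,\hat u_r]$ and $\hat V=[\hat v_1,\dots,\hat v_r]$. Let $Y_0=X_0+\ep_0$ be a new observation, and $\E_0$ the expectation over it. For $B\in\R^{r\times r}$, consider the losses
\begin{align*}
L_1(B)&=\|W^{-1}\hat UB\hat V^\top-X\|_\Fr^2,\\
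L_2(B)&=\|W^{-1}\hat UB\hat U^\top W^{-1}-\Sigma_x\|_\Fr^2,\\
L_3(B)&=\E_0\|W^{-1}\hat UB\hat U^\top WY_0-X_0\|^2 .
\end{align*}
Let $\mathcal B$ be a closed convex set of $r$-by-$r$ matrices containing $0$. Diagonal matrices give the three classes of estimators in \cite{LR}, and arbitrary matrices give the spectral denoisers of \cite{Leeb}.

\begin{alg}[Shrinkage with whitening for general noise]\label{alg}\leavevmode
\begin{enumerate}
\item Compute the SVD of $Y^\wh$ and the statistics \eqref{psi}--\eqref{omega} for $k,l\le r$. The vectors $\hat u_k^{(j)}$ come from rank-one downdates of this SVD.
\item Set $D=\hat U^\top\Sigma_\ep\hat U$ and
\[
\begin{array}{lll}
\hat C_1=\Psi(\Sigma_\ep,I)\diag(\hat\omega_k/\sigma_k),&\hat C_2=\Psi(\Sigma_\ep,\Sigma_\ep),&\hat C_3=\Psi(\Sigma_\ep,I),\\[2pt]
\hat E_1=I,&\hat E_2=D,&\hat E_3=I+\Psi(I,I).
\end{array}
\]
\item For loss $L_i$, output a minimizer $\hat B_i$ of $\tr(B^\top DB\hat E_i)-2\tr(B^\top\hat C_i)$ over $\mathcal B$.
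\end{enumerate}
\end{alg}
In particular, the singular value shrinker is $\hat X=W^{-1}\sum_{k\le r}t_k\hat u_k\hat v_k^\top$, with
\[
t_k=\frac{\hat\omega_k\,\Psi_{kk}(\Sigma_\ep,I)}{\sigma_k\,\hat u_k^\top\Sigma_\ep\hat u_k}.
\]

\begin{thm}\label{thm-shrink}
For $i=1,2,3$, we have $L_i(\hat B_i)\sim\min_{B\in\mathcal B}L_i(B)$.
\end{thm}
\begin{proof}
Expanding gives $L_i(B)=L_i(0)+\tr(B^\top DBE_i)-2\tr(B^\top C_i)$, where $E_1=I$, $E_2=D$, $E_3=I+\hat U^\top\Sigma_x^\wh\hat U$, and
\[
C_1=\hat U^\top\Sigma_\ep X^\wh\hat V,\qquad C_2=\hat U^\top\Sigma_\ep\Sigma_x^\wh\Sigma_\ep\hat U,\qquad C_3=\hat U^\top\Sigma_\ep\Sigma_x^\wh\hat U.
\]
By Theorem \ref{thm-main}, $\hat C_i\sim C_i$ and $\hat E_i\sim E_i$. The eigenvalues of $D$ and $E_i$ are bounded away from zero, and $C_i=O_P(1)$. Hence the true and estimated minimizers are $O_P(1)$. On bounded sets, the estimated objective differs from $L_i-L_i(0)$ by $o_P(1)$ uniformly.
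\end{proof}

\begin{rmk}
Uniform integrability cannot be omitted. Take $\Sigma_\ep=I$, $\ell>\sqrt\gamma$, and a Gaussian signal along the first coordinate. In one model the signal variance is $\ell$ and the noise is Gaussian. In another the signal variance is $\ell+1$, and the first noise coordinate is $\pm n$ with total probability $n^{-2}$ and zero otherwise. The laws of the data are within $1/n$ in total variation. Yet the oracle values of $t_1$ are asymptotic to $\sigma_1c^2\ell/(\ell+1)$ and $\sigma_1c^2$, where $c$ is the cosine in the first model. No shrinker can match both.
\end{rmk}

\subsection{An example where the Gaussian shrinker fails}
We use a mixture known from work on the Marchenko--Pastur law \cite{Ada,Yas}. Let $G_1$ equal $\sqrt2(\eta,0)$ or $\sqrt2(0,\eta)$ with equal probabilities, where $\eta$ is standard Gaussian in $\R^{p/2}$. This noise is subgaussian. Up to the order of its columns, $G$ is block diagonal with Gaussian blocks, so Theorem \ref{thm-closed} applies.

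Take $\Sigma_\ep=\diag(aI,(2-a)I)$ with $0<a<1$. Take one spike, with $u_1$ in the first block and $\rho=\gamma/\ell_1^2<1$. Since $\T(\Sigma_\ep-I)=\Sigma_\ep-I$, formula \eqref{series} gives
\[
\hat u_1^\top\Sigma_\ep\hat u_1\sim1+c_1^2(a-1)/(1-\rho).
\]
Solving \eqref{g2} therefore estimates $u_1^\top\Sigma_\ep u_1=a$ by $(a-\rho)/(1-\rho)$. The coefficient in \cite[Algorithm 1]{LR} is $\ell_1^{1/2}c_1\tilde c_1/\hat u_1^\top\Sigma_\ep\hat u_1$ times this estimate, while the oracle uses the true value $a$. For $a<\rho$ the sign is wrong, and the loss exceeds that of the zero estimator. The ratio of these two losses is unbounded as $a\to0$. Algorithm \ref{alg} attains the oracle loss for every $a$.

\section{Conclusions and future work}\label{sec-concl}
Knowledge of the noise covariance suffices for optimal shrinkage with whitening, under weak conditions on the noise distribution. Our gap argument uses compactness and gives no rate. It would be useful to have rates under stronger moment assumptions, to let $r$ grow with $n$, and to treat the covariance losses of \cite{LR} other than Frobenius loss.

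\appendix
\section{Proof of Theorem \ref{thm-main}}\label{app-main}

\subsection{Preliminary bounds}
Write $\xi_j=Y_j^\wh$, $y_j=\xi_j/\sqrt n$ and $T=\sum_jy_jy_j^\top$, with eigenpairs $(\lambda_i,\hat u_i)$, $i\le p$. The covariance $\Sigma=I+\Sigma_x^\wh$ of $\xi_j$ has bounded norm, the squared marginals of $\xi_j$ are uniformly integrable, and $\lambda_1=O_P(1)$. The law of large numbers on a $k$-dimensional coordinate subspace gives $\lambda_k\ge1-o_P(1)$. If $\xi,\xi'$ are independent copies of $\xi_1$, independent of a symmetric matrix $B$, then
\begin{equation}\label{forms}
\E\bigl[|\xi^\top B\xi|\bigm|B\bigr]\le\|\Sigma\|\tr|B|,\qquad
\E\bigl[(\xi^\top B\xi')^2\bigm|B\bigr]\le\|\Sigma\|^2\tr B^2.
\end{equation}

Let $J=\{1,\dots,m\}$, $Y_J=[y_1,\dots,y_m]$ and $T^J=T-Y_JY_J^\top$, with eigenpairs $(\lambda_i^J,\hat u_i^J)$. We choose eigenvectors as measurable functions of the matrix, which preserves exchangeability of the columns. Since $\avg_j\ip{\xi_j}{\hat u_i}^2=\lambda_i$, exchangeability and the min-max principle give
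\begin{equation}\label{move}
\E\Bigl[1_{\{\lambda_1\le K\}}\sum_{j\in J}\ip{\xi_j}{\hat u_i}^2\Bigr]\le Km,\qquad
0\le n(\lambda_i-\lambda_i^J)\le\sum_{l\le i}\sum_{j\in J}\ip{\xi_j}{\hat u_l}^2.
\end{equation}
For fixed $i$, the last sum is thus $O_P(m)$, uniformly in $m$.

Fix $k$, and put $a_i=n(\lambda_k-\lambda_i)$ and $a_i^J=n(\lambda_k^J-\lambda_i^J)$.

\begin{lem}\label{lem-sum}
We have $\sum_{i\ge k}(1+a_i)^{-1}=O_P(1)$. For fixed $m$, the same holds for the $a_i^J$.
\end{lem}
\begin{proof}
For $B\succeq0$, the variable $\xi^\top B\xi/\tr B$ is a convex combination of squared marginals and has mean at least $1$. By uniform integrability, it exceeds $1/2$ with probability at least some fixed $\kappa_0>0$.

Let $C\ge1$ and suppose $\sum_{i\ge k}(C+a_i)^{-1}>2$. For a new column $\xi$, with conditional probability at least $\kappa_0$ we have $\sum_{i\ge k}\ip\xi{\hat u_i}^2/(C+a_i)>1$. The compression of $T+\xi\xi^\top/n$ to the span of $\{\hat u_i:i\ge k\}$ then has an eigenvalue above $\lambda_k+C/n$. By Ky Fan's maximum principle, adding $\xi$ raises the sum of the top $k$ eigenvalues by more than $C/n$. By \eqref{move} for the enlarged sample, this has small probability when $C$ is large. Since $(1+a)^{-1}\le C/(C+a)$, the claim follows. The argument for $T^J$ is identical.
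\end{proof}

\subsection{Reduction to the eigenvalues near $\lambda_k$}
In this subsection we assume that $k=1$, or that $n(\lambda_{k-1}-\lambda_k)\to\infty$ in probability. For $L>1$, let
\[
\mathcal N=\{i\ge k:a_i^J\le L\},\qquad
\Pi=\sum_{i\in\mathcal N}\hat u_i^J(\hat u_i^J)^\top,\qquad
R(z)=\sum_{i\notin\mathcal N}\frac{\hat u_i^J(\hat u_i^J)^\top}{z-\lambda_i^J}.
\]
Put $R=R(\lambda_k^J)$ and $Q(z)=Y_J^\top R(z)Y_J$. Define $w(y)=1/(1-y^\top Ry)$ if $y^\top Ry<1$, and $w(y)=1$ otherwise. The function $w$ depends only on $T^J$ and $L$. With $w_j=w(y_j)$, define a bilinear form on the range of $\Pi$ by
\[
H(h,h')=n\,h^\top(T^J-\lambda_k^J)h'+\sum_{j\in J}w_j\ip{\xi_j}h\ip{\xi_j}{h'}.
\]
Here $m$ is fixed, $o(1)$ means convergence to zero in probability as $n\to\infty$ and then $L\to\infty$, and $O_P$ bounds are uniform in $L$.

\begin{lem}\label{lem-red}
\leavevmode
\begin{enumerate}
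\item[(a)] For $j\in J$ we have $1-o(1)\le w_j\le\Omega_j+o(1)$, where $\Omega_j=O_P(1)$ does not depend on $m$ or $L$. Uniformly for $|z-\lambda_k^J|\le\sqrt L/n$, we have $(I-Q(z))^{-1}=\diag(w_j)+o(1)$.
\item[(b)] Let $h_i=\Pi\hat u_i$. For fixed $i,l\ge k$ and $C$, on the event $\{a_i,a_l\le C\}$,
\[
\hat u_i=h_i+o(1),\qquad \ip{\xi_j}{\hat u_i}=w_j\ip{\xi_j}{h_i}+o(1)\ \ (j\in J),\qquad H(h_l,h_i)=n(\lambda_i-\lambda_k^J)\delta_{il}+o(1).
\]
\item[(c)] If $h=\Pi h$ and $\ip{\xi_j}h=O_P(1)$ for $j\in J$, then $H(h,h)\le n(\lambda_k-\lambda_k^J)\|h\|^2+o(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma \ref{lem-sum}, $\tr|R|/n=O_P(1)$. Also $\|R\|/n=o(1)$, and hence $\tr R^2/n^2=o(1)$. For $z$ as in (a), the eigenvalues of $R(z)$ are those of $R$ times $1+O(L^{-1/2})$. So \eqref{forms} gives
\[
Q(z)=\diag(y_j^\top Ry_j)+o(1).
\]
The negative part of $R$ has rank $k-1$, so $y_j^\top Ry_j\ge-o(1)$.

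For the upper bound, let $\Omega_j=1+\sum_{i\ge k}\ip{\xi_j}{\hat u_i}^2/(1+a_i)$. Its average over $j$ is at most $1+\lambda_1\sum_{i\ge k}(1+a_i)^{-1}$, so $\Omega_j=O_P(1)$ by exchangeability. Take $z=\lambda_k^J+\sqrt L/n$ and $T^{(j)}=T-y_jy_j^\top$. By \eqref{move}, with probability tending to one, $z$ exceeds $\lambda_k$ and is at distance at least $\sqrt L/(2n)$ from the spectra of $T$, $T^{(j)}$ and $T^J$. The Sherman--Morrison formula gives
\[
\frac1{1-y_j^\top(z-T^{(j)})^{-1}y_j}=1+y_j^\top(z-T)^{-1}y_j\in[1-o(1),\,\Omega_j].
\]
Thus $y_j^\top(z-T^{(j)})^{-1}y_j\le1-1/\Omega_j$. The matrix $(z-T^{(j)})^{-1}-(z-T^J)^{-1}$ is independent of $y_j$, and has rank less than $m$ and norm at most $4n/\sqrt L$. By \eqref{forms}, replacing $T^{(j)}$ by $T^J$ costs $o(1)$. Dropping the terms $i\in\mathcal N$, which are nonnegative, gives $y_j^\top Ry_j\le1-1/\Omega_j+o(1)$. This proves (a).

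For (b), let $s=Y_J^\top\hat u_i=O_P(n^{-1/2})$. The eigenvalue equation reads $(\lambda_i-T^J)\hat u_i=Y_Js$, so
\begin{equation}\label{eig}
\hat u_i-h_i=R(\lambda_i)Y_Js,\qquad Y_J^\top h_i=(I-Q(\lambda_i))s,\qquad(\lambda_i-T^J)h_i=\Pi Y_Js.
\end{equation}
The first vector has squared norm $O_P(\tr R^2/n^2)=o(1)$. The second identity and (a) give the claim about $\ip{\xi_j}{\hat u_i}$. Pairing the third identity with $h_l$ gives the formula for $H$.

For (c), write $\lambda_k-T$ in blocks according to $\Pi$ and $I-\Pi$. The second diagonal block is invertible, because $I-Q(\lambda_k)$ is. It is bounded above by the same block of $\lambda_k-T^J$, so it has at least $k-1$ negative eigenvalues. The whole matrix has at most $k-1$. By additivity of inertia, the Schur complement
\[
\Pi(\lambda_k-T^J)\Pi-\Pi Y_J(I-Q(\lambda_k))^{-1}Y_J^\top\Pi
\]
is positive semidefinite. Evaluate it at $h$ and use (a).
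\end{proof}

\subsection{Separation of the eigenvalues}
We prove $a_{k+1}\to\infty$ in probability by induction on $k$, so Lemma \ref{lem-red} is available. Suppose instead that, for some $C$, the event $\mathcal E=\{a_{k+1}\le C\}$ has probability bounded below along a subsequence. We will show that resampling some columns then biases $\lambda_k$ upward, which is impossible by symmetry.

Redefine $h_{k+1}=0$ off $\mathcal E$. Let $\xi_1',\xi_2',\dots$ be new independent columns, and set
\[
e_j=(\ip{\xi_j}{h_k},\ip{\xi_j}{h_{k+1}})^\top,\qquad
e_j'=(\ip{\xi_j'}{h_k},\ip{\xi_j'}{h_{k+1}})^\top,\qquad w_j'=w(\xi_j'/\sqrt n).
\]
Let $\pi_n$ be the conditional law of $(w_1',e_1')$ given the original sample.

\medskip\noindent\emph{Step 1: resampling.}
For $b\le m$, replace $\xi_1,\dots,\xi_b$ by $\xi_1',\dots,\xi_b'$, and call the new $k$th eigenvalue $\lambda_k'$. The variable $Z_b=n(\lambda_k'-\lambda_k)$ has a symmetric law, and is $O_P(1)$ by \eqref{move}. Let
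\[
\Delta^b=\sum_{j\le b}\bigl(w_j'e_j'e_j'^\top-w_je_je_j^\top\bigr).
\]
The new sample has the same $T^J$. Apply Lemma \ref{lem-red}(c) to it with $h=\alpha_1h_k+\alpha_2h_{k+1}$, where $\alpha$ is a unit vector and $\alpha_2=0$ off $\mathcal E$. Its form at $h$ equals $H(h,h)+\alpha^\top\Delta^b\alpha$. By Lemma \ref{lem-red}(b),
\begin{equation}\label{gain}
Z_b\ge\Delta^b_{11}-o(1)\quad\text{always},\qquad
Z_b\ge\lambda_{\max}(\Delta^b)-C-o(1)\quad\text{on }\mathcal E.
\end{equation}

\medskip\noindent\emph{Step 2: the vectors $h_k,h_{k+1}$ lie in a small set.}
Let
\[
\mathcal K_K=\Bigl\{h=\Pi h:\sum_{i\in\mathcal N}(m+a_i^J)\ip h{\hat u_i^J}^2\le Km\Bigr\},\qquad
\kappa=\sum_{i\in\mathcal N}\frac1{m+a_i^J}.
\]
For $i=k$, and for $i=k+1$ on $\mathcal E$, the last identity in \eqref{eig} and Lemma \ref{lem-red} give
\[
n\,h_i^\top(\lambda_k^J-T^J)h_i\le C+\sum_{j\in J}\ip{\xi_j}{\hat u_i}^2+o(1).
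\]
By \eqref{move}, $h_k,h_{k+1}\in\mathcal K_K$ with limiting probability close to one for large $K$, uniformly in $m$.

By Lemma \ref{lem-sum}, we may pass to a subsequence along which the random measures $\nu_n=\sum_{i\ge k}\delta_{a_i}/(1+a_i)$ converge in law to a finite random measure $\nu$ on the compact space $[0,\infty]$. Again with probability close to one for large $K$, uniformly in $m$, we have $n(\lambda_k-\lambda_k^J)\le Km$. Since $\lambda_i\ge\lambda_i^J$, this implies $a_i\le a_i^J+Km$ for all $i$, and therefore
\[
\kappa\le(1+K)\int_{[0,L+Km]}\frac{1+a}{m+a}\,d\nu_n(a).
\]
By the portmanteau theorem, the integral is asymptotically dominated in law by $\int_{[0,\infty)}\frac{1+a}{m+a}\,d\nu$, for every $L$. This tends to zero as $m\to\infty$ by dominated convergence. Hence $\kappa\to0$ in probability as $n\to\infty$, then $L\to\infty$, then $m\to\infty$.

By diagonalization, we now let $m$ and $L$ tend to infinity along a further subsequence of $n$, so that $\kappa$ and all the preceding $o(1)$ terms tend to zero in probability.

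\medskip\noindent\emph{Step 3: old and new columns have the same limiting law.}
We use the contraction inequality \cite[Theorem 4.12]{LT}: for independent signs $\epsilon_j$ and $1$-Lipschitz functions $\phi_j$ vanishing at $0$,
\[
\E\sup_t\Bigl|\sum_j\epsilon_j\phi_j(t_j)\Bigr|\le2\,\E\sup_t\Bigl|\sum_j\epsilon_jt_j\Bigr|,
\]
where $t$ ranges over any bounded set. Given $T^J$, the set $\mathcal K_K$ and the function $w$ are fixed, and the $\xi_j$, $j\in J$, are iid. Cauchy--Schwarz gives
\[
\E\Bigl[\sup_{h\in\mathcal K_K}\Bigl|\sum_{j\in J}\epsilon_j\ip{\xi_j}h\Bigr|\Bigm|T^J\Bigr]\le m\sqrt{K\|\Sigma\|\kappa}.
\]
Fix real $\alpha_0,\varphi$ and let $f_h(\xi)=\cos(\varphi+\alpha_0w(\xi/\sqrt n)+\ip\xi h)$. Symmetrization and contraction yield
\[
\E\Bigl[\sup_{h\in\mathcal K_K}\Bigl|\frac1m\sum_{j\in J}f_h(\xi_j)-\E[f_h(\xi_1')\mid T^J]\Bigr|\Bigm|T^J\Bigr]\le\frac2{\sqrt m}+4\sqrt{K\|\Sigma\|\kappa}.
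\]
Take $h$ to be any fixed linear combination of $h_k$ and $h_{k+1}$. By Step 2, at each point the characteristic functions of $\pi_n$ and of the empirical measure of $(w_j,e_j)_{j\in J}$ differ by $o_P(1)$.

Both $\mathcal E$ and $\pi_n$ are invariant under permutations of $J$. Given these and the empirical measure, $(w_j,e_j)_{j\le b}$ is a sample without replacement from the $m$ points. All variables involved, including $\pi_n$, are tight by Lemma \ref{lem-red}. We may therefore pass to a joint limit in law, keeping the notation. In the limit, given $1_{\mathcal E}$ and $\pi=\lim\pi_n$, all the pairs $(w_j,e_j)$ and $(w_j',e_j')$ are iid with law $\pi$. The inequalities \eqref{gain} hold without error terms, and $\P(\mathcal E)>0$.

\medskip\noindent\emph{Step 4: the contradiction.}
Both $Z_b$ and $\Delta_{11}^b$ now have symmetric laws, so $\E[\arctan Z_b-\arctan\Delta_{11}^b]=0$. As $Z_b\ge\Delta^b_{11}$, they are equal almost surely. Thus
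\begin{equation}\label{nogain}
\lambda_{\max}(\Delta^b)-\Delta_{11}^b\le C\quad\text{almost surely on $\mathcal E$, for every }b.
\end{equation}
The left side equals $|S_b|-\operatorname{Re}S_b$, where $S_b=(\Delta^b_{11}-\Delta^b_{22})/2+\mathrm i\Delta^b_{12}$. Identifying $\R^2$ with $\mathbb C$, we have $S_b=\frac12\sum_{j\le b}(w_j'e_j'^2-w_je_j^2)$.

On $\mathcal E$ the vectors $h_k,h_{k+1}$ are asymptotically orthonormal. Since $\Sigma\succeq I$, uniform integrability gives $\int ee^\top d\pi\succeq I$ there. Also $w\ge1$ under $\pi$. Hence the complex variable $we^2$ is not constant under $\pi$, for otherwise $e$ would lie on a line through the origin. So on $\mathcal E$, $S_b$ is conditionally a nondegenerate symmetric random walk. For some $b$, with positive probability on $\mathcal E$, we have $|S_b|>C$ and $\operatorname{Re}S_b\le0$. This contradicts \eqref{nogain}, and completes the induction.

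\subsection{Stability and the inflation factors}
We return to fixed $m$ and the full sequence. For each $L$, we now have $\mathcal N=\{k\}$ with probability tending to one. So the $o(1)$ terms in Lemma \ref{lem-red} are $o_P(1)$. Up to a common sign,
\begin{equation}\label{cavity}
\hat u_k\sim\hat u_k^J,\qquad\ip{\xi_j}{\hat u_k}\sim w_j\ip{\xi_j}{\hat u_k^J}\quad(j\in J).
\end{equation}
Taking $m=1$ completes part 1. We suppress this sign below, since it does not depend on $j$ and factors out of each average. For $j\in J$, the vectors $\hat u_k^{(j)}$ and $\hat u_k^J$ are close, and up to sign they are independent of $\xi_j$. Hence
\begin{equation}\label{scores}
\ip{\xi_j}{A\hat u_k^{(j)}}\sim\ip{\xi_j}{A\hat u_k^J}.
\end{equation}
We also claim that
\begin{equation}\label{weights}
\hat w_{jk}\sim w_j\sim w(G_j/\sqrt n)\quad(j\in J).
\end{equation}
For the first relation, take $z=\lambda_k^J+\sqrt L/n$ in the Woodbury identity
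\[
I+Y_J^\top(z-T)^{-1}Y_J=\bigl(I-Y_J^\top(z-T^J)^{-1}Y_J\bigr)^{-1}.
\]
In both spectral expansions the terms $i\le k$ are $o(1)$. For $i>k$ we have $n(z-\lambda_i)=a_i(1+o_P(1))$, uniformly in $i$. Comparing diagonal entries and using Lemma \ref{lem-red}(a) proves the relation. For the second, $\|RX_j^\wh\|/n\sim0$, and this vector is independent of $G_j$. So $y_j^\top Ry_j\sim G_j^\top RG_j/n$.

\subsection{Proof of parts 2 and 3}\label{sec-avg}
We use the following averaging principle. Let $F_1,\dots,F_n$ be exchangeable random vectors. Suppose that for each fixed $m$ and $j\in J$ we have $F_j\sim f(T^J,X_j,G_j)$. Suppose also that the norms of $F_j$ and $f$ are uniformly integrable, over both $n$ and $m$. Then
\begin{equation}\label{avg}
\avg_jF_j-\E[f(T^J,X_1,G_1)\mid T^J]\to0
\end{equation}
in probability, as $n\to\infty$ and then $m\to\infty$. Indeed, after truncating the norms at $K$, the average of $F_j$ over $J$ is within $K/\sqrt m$ of $\avg_jF_j$ in $L^2$, by exchangeability. Likewise the average of $f$ over $J$ is within $K/\sqrt m$ of its conditional mean. The truncation errors are uniformly small in $L^1$. It suffices that the $F_j$ be uniformly integrable on each event $\{\lambda_1\le K\}$, as these events are permutation invariant.

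The summands in \eqref{psi} are uniformly integrable, because $\hat u_k^{(j)}$ and $\hat u_l^{(j)}$ are independent of $\xi_j$ up to sign. By \eqref{cavity}, \eqref{scores} and \eqref{avg}, their average is $\sim\hat u_k^\top A\Sigma B\hat u_l$. This proves part 2.

For part 3, abbreviate
\[
\hat w_j=\hat w_{jk},\qquad \tau_j=\ip{\xi_j}{\hat u_k},\qquad\zeta_j=\ip{\xi_j}{\hat u_k^{(j)}},\qquad\beta=\hat u_k^\top\Sigma_x^\wh\hat u_k,
\]
and let $\omega(M)=\avg_j(\hat w_j\wedge M)$. By part 1 and Lemma \ref{lem-sum},
\[
\hat\omega_k\le\avg_j\hat w_j=1+\sum_{i>k}\lambda_i/a_i=O_P(1).
\]
We have $\sigma_kX^\wh\hat v_k=\avg_j\tau_jX_j^\wh$. On $\{\lambda_1\le K\}$ the $\tau_j$ are bounded in $L^2$, and $\|X_j^\wh\|^2$ is uniformly integrable. So the summands are uniformly integrable on this event. By \eqref{cavity} and \eqref{weights}, for fixed $M$ and $j\in J$,
\[
\frac{\hat w_j\wedge M}{\hat w_j}\,\tau_jX_j^\wh\sim\bigl(w(G_j/\sqrt n)\wedge M\bigr)\ip{X_j^\wh+G_j}{\hat u_k^J}X_j^\wh .
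\]
Since $X_j^\wh$ is centered and independent of $G_j$, the right side has conditional mean $\E[w(G_1/\sqrt n)\wedge M\mid T^J]\,\Sigma_x^\wh\hat u_k^J$. Apply \eqref{avg} to these vectors and to $\hat w_j\wedge M$. With Cauchy--Schwarz for the truncated part, we get
\begin{equation}\label{trunc}
\|\sigma_kX^\wh\hat v_k-\omega(M)\Sigma_x^\wh\hat u_k\|\le\sigma_k\bigl(\avg_j\|X_j^\wh\|^21_{\{\hat w_j>M\}}\bigr)^{1/2}+o_P(1).
\end{equation}
The right side vanishes as $n\to\infty$ and then $M\to\infty$, because $\hat w_1=O_P(1)$.

It remains to replace $\omega(M)$ by $\hat\omega_k$. The same independence, with \eqref{avg}, gives the first inequality in
\[
\beta\avg_j(\hat w_j\wedge M)^2\le\avg_j(\hat w_j\wedge M)^2\zeta_j^2+o_P(1)\le\avg_j\tau_j^2+o_P(1)=\lambda_k+o_P(1).
\]
The second holds because the positive part of $(\hat w_j\wedge M)^2\zeta_j^2-\tau_j^2$ is uniformly integrable and $o_P(1)$. Since $\Psi_{kk}(I,I)\sim\beta$ and $\lambda_k\ge1-o_P(1)$, we have $M_k\ge M$ with probability tending to one. Then $\delta=\hat\omega_k-\omega(M)$ satisfies $0\le\delta\le\avg_j(\hat w_j\wedge M_k)^2/M$, and \eqref{omega} gives $\delta\,\Psi_{kk}(I,I)\le2\lambda_k/M$. Therefore
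\[
\|\delta\,\Sigma_x^\wh\hat u_k\|^2\le\|\Sigma_x^\wh\|\,\delta^2\beta\le2\|\Sigma_x^\wh\|\,\hat\omega_k\lambda_k/M+o_P(1).
\]
Combining this with \eqref{trunc} and letting $M\to\infty$ proves part 3.\qed

\section{Proof of Theorem \ref{thm-closed}}\label{app-closed}
Let $g(z)$ be the integral of $(z-t)^{-1}$ against the Marchenko--Pastur law with ratio $\gamma$, and let $\lambda_+=(1+\sqrt\gamma)^2$. Put $\bar w=1/(1-\gamma g)$ and $\theta=g\bar w$. The Marchenko--Pastur equation reads
\[
1/g=z-\bar w,\qquad\text{equivalently}\qquad \bar w=1+\gamma\theta,\quad z=(1+1/\theta)(1+\gamma\theta).
\]
On $[\lambda_+,\infty)$, $\theta$ decreases from $\gamma^{-1/2}$ to $0$, with a square root singularity at $\lambda_+$. Also $\theta(\lambda_k^*)=\theta_k$.

\subsection{The resolvent of the noise}
Let $x_j=G_j/\sqrt n$ and $S=GG^\top$. Fix $z<-\sqrt\gamma$. Let $\Gamma=(z-S)^{-1}$ and $\bar\Gamma=\E\Gamma$, and let $\Gamma_j$ be the resolvent without column $j$. Then
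\[
\Gamma-\Gamma_j=\frac{\Gamma_jx_jx_j^\top\Gamma_j}{1-x_j^\top\Gamma_jx_j},\qquad
z\Gamma-I=\sum_j\frac{x_jx_j^\top\Gamma_j}{1-x_j^\top\Gamma_jx_j},
\]
with denominators at least $1$. For unit vectors $a,b$, the variables $n\,a^\top(\Gamma-\Gamma_j)b$ are uniformly integrable. Hence so are $n$ times the martingale differences of $a^\top\Gamma b$ obtained by revealing the columns in order. Truncating these differences and using their orthogonality gives $\E|a^\top(\Gamma-\bar\Gamma)b|\to0$, uniformly in $a,b$. The same holds for $\Gamma_1$, so $x_1^\top\Gamma_1x_1\sim x_1^\top\bar\Gamma x_1$.

Taking expectations in the second identity and using uniform integrability, we obtain, in operator norm,
\[
(z-N)\bar\Gamma=I+o(1),\qquad N=\E\frac{G_1G_1^\top}{1-x_1^\top\bar\Gamma x_1}\succeq0.
\]
Since $\|x_1\|^2\sim\gamma$,
\[
\|\bar\Gamma-gI\|\le z^{-2}\|N-\bar wI\|+o(1)\le\gamma z^{-2}\|\bar\Gamma-gI\|+o(1).
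\]
Thus $\|\bar\Gamma-gI\|\to0$. The spectral measure of $S$ at any deterministic sequence of unit vectors therefore converges to the Marchenko--Pastur law. As $\|S\|\sim\lambda_+$, polarization gives
\begin{equation}\label{iso}
a^\top(z-S)^{-1}b\sim g(z)\ip ab
\end{equation}
for bounded deterministic $a,b$, locally uniformly on $\operatorname{Re}z>\lambda_+$.

\subsection{Singular values and left overlaps}
This step follows \cite{BGN}. Let $U=[u_1,\dots,u_r]$ and $V=[v_1,\dots,v_r]$. The rows of $\sqrt nV$ are iid, centered, isotropic, uniformly square integrable and independent of $G$. Hence
\[
V^\top(z-G^\top G)^{-1}V\sim\tfrac1n\tr(z-G^\top G)^{-1}I\sim(\bar w/z)I,\qquad U^\top(z-S)^{-1}GV\sim0.
\]
The symmetric dilation of $Y^\wh$ is a rank $2r$ perturbation of that of $G$. The determinant lemma and the Woodbury identity, with \eqref{iso}, give
\[
\frac{\det(z-T)}{\det(z-S)}\sim\prod_{i\le r}(1-\ell_i\theta(z)),\qquad
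b^\top(z-T)^{-1}b\sim g(z)\,b^\top(I-\theta(z)\Sigma_x^\wh)^{-1}b,
\]
locally uniformly on $\operatorname{Re}z>\lambda_+$, the second away from its poles. Hurwitz's theorem locates the eigenvalues separated from the bulk. The other $\lambda_k$ are at least $\lambda_+-o_P(1)$, by the Marchenko--Pastur law and interlacing. So $\lambda_k\sim\lambda_k^*$.

If $\ell_k>\sqrt\gamma$, the residue of $g/(1-\ell_k\theta)$ at $\lambda_k^*$ is $c_k^2$, and contour integration gives
\begin{equation}\label{overlap}
\ip b{\hat u_k}^2\sim c_k^2\ip b{u_k}^2.
\end{equation}
If $\ell_k\le\sqrt\gamma$, take $z=\lambda_++\epsilon+\mathrm i\epsilon$. Then
\[
\ip b{\hat u_k}^2\le2\epsilon\,|b^\top(z-T)^{-1}b|+o_P(1)\le O(\sqrt\epsilon)+o_P(1),
\]
so \eqref{overlap} holds with $c_k=0$. This proves the first two limits in \eqref{g1}. By polarization, it also gives $\hat u_k^\top A\Sigma_x^\wh\hat u_k\sim\ell_kc_k^2\,u_k^\top Au_k$.

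\subsection{Right overlaps and weighted norms}
From now on $g$ and $\bar w$ without an argument are evaluated at $\lambda_k^*$. Direct substitution gives
\begin{equation}\label{algebra}
\bar w^2(1+\ell_kc_k^2)=\lambda_k^*,\qquad g\bar w\ell_kc_k^2=c_k^2,\qquad\gamma g^2\lambda_k^*=s_k^2.
\end{equation}
Use the notation of Section \ref{sec-avg}, with $J=\{1\}$. The terms $i<k$ of $R$ contribute $o_P(1)$ to $y_1^\top ARy_1$. Split the remaining terms as $R_\epsilon+P_\epsilon$, where
\[
R_\epsilon=\sum_{i>k}\frac{\hat u_i^J(\hat u_i^J)^\top}{\lambda_k^J+\epsilon-\lambda_i^J},\qquad 0\preceq P_\epsilon\preceq|R|.
\]
For small fixed $\epsilon>0$, $R_\epsilon$ differs from $(\lambda_k^*+\epsilon-S+x_1x_1^\top)^{-1}$ by a matrix of bounded rank and norm, plus one of norm $o_P(1)$. All of these are independent of $y_1$. By \eqref{forms} and \eqref{iso},
\begin{equation}\label{split}
y_1^\top ARy_1\sim g(\lambda_k^*+\epsilon)\,y_1^\top Ay_1+y_1^\top AP_\epsilon y_1.
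\end{equation}
Taking $A=I$ and $\epsilon\to0$ gives $\hat w_1\ge\bar w-o_P(1)$.

If $\ell_k>\sqrt\gamma$, then $\|P_\epsilon\|=O_P(\epsilon)$ and $\max_j\hat w_j=O_P(1)$. Hence $\hat w_1\sim\bar w$ and $\hat\omega_k\sim\bar w$. If $\ell_k\le\sqrt\gamma$, then $\Sigma_x^\wh\hat u_k\sim0$. In both cases, part 3 of Theorem \ref{thm-main} gives $\ip{v_l}{\hat v_k}^2\sim\delta_{kl}\bar w^2\ell_kc_k^2/\lambda_k^*=\delta_{kl}\tilde c_k^2$. This completes \eqref{g1}.

Since $\tau_1\sim\hat w_1\zeta_1$, the positive part of $\bar w^2\zeta_1^2-\tau_1^2$ tends to zero in $L^1$. On the other hand, part 2 of Theorem \ref{thm-main} and \eqref{algebra} give $\avg_j\bar w^2\zeta_j^2\sim\lambda_k^*\sim\avg_j\tau_j^2$. Hence $\avg_j|\tau_j^2-\bar w^2\zeta_j^2|\sim0$. By exchangeability and uniform integrability of $\zeta_j^2$,
\begin{equation}\label{l2}
(\hat w_1-\bar w)\zeta_1\sim0,\qquad\avg_j(\tau_j-\bar w\zeta_j)^2\sim0.
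\end{equation}
The first relation and \eqref{split} with $A=I$ show that $\zeta_1\,y_1^\top P_\epsilon y_1\to0$ as $n\to\infty$ and then $\epsilon\to0$. Also $y_1^\top AP_\epsilon Ay_1=O_P(1)$ uniformly in $\epsilon$, by \eqref{forms}. Cauchy--Schwarz and \eqref{split} now give $\zeta_1\,y_1^\top ARy_1\sim\zeta_1\,g\,y_1^\top Ay_1$. So the first identity in \eqref{eig} yields
\[
d_j:=\ip{\xi_j}{A\hat u_k}-\ip{\xi_j}{A\hat u_k^{(j)}}-g\,\tau_j\,y_j^\top Ay_j\sim0
\]
for each fixed $j$. Since $\|y_j\|^2\le\lambda_1$, we have $\avg_jd_j^2=O_P(1)$. Together with \eqref{l2} and uniform integrability of $\zeta_j^2$, this gives $\avg_j\tau_jd_j\sim0$. Using \eqref{l2} and part 2 of Theorem \ref{thm-main} once more,
\[
\lambda_k\,\hat u_k^\top A\hat u_k=\avg_j\tau_j\ip{\xi_j}{A\hat u_k}
\sim\bar w\bigl(\hat u_k^\top A\hat u_k+\ell_kc_k^2\,u_k^\top Au_k\bigr)+\gamma g\lambda_k^*\,\hat\mu_k(A).
\]
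Since $\lambda_k^*-\bar w=1/g$, \eqref{algebra} turns this into \eqref{corrected}.

\subsection{Proof of parts 2 and 3}
For symmetric $B$ of bounded norm, \eqref{l2} and $\|G_1\|^2/p\sim1$ give
\begin{equation}\label{muhat}
\lambda_k^*\,\hat\mu_k(B)\sim\bar w^2\avg_j\zeta_j^2\,\frac{\ip{G_j}{BG_j}}{\|G_j\|^2}.
\end{equation}
If $\tr B=0$, the last ratio has mean $o(1)$. By \eqref{avg}, the average is then $\sim\hat u_k^\top\T(B)\hat u_k$. So \eqref{corrected} and \eqref{algebra} give
\[
\hat u_k^\top B\hat u_k\sim c_k^2\,u_k^\top Bu_k+\gamma\theta_k^2\,\hat u_k^\top\T(B)\hat u_k.
\]
The map $\T$ preserves the trace and does not increase the operator norm of symmetric matrices. When $\ell_k>\sqrt\gamma$ we have $\gamma\theta_k^2<1$, and iterating from $B=A-\mu_aI$ proves \eqref{series}.

If $\ip{G_1}{AG_1}/p\sim\mu_a$, then \eqref{muhat} gives $\hat\mu_k(A)\sim\mu_a$ for every $k\le r$, and \eqref{g2} follows.

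Conversely, suppose \eqref{g2} holds for every rank one signal with a given $\ell_1>\sqrt\gamma$. Put $B=A-\mu_aI$ and $\rho=\gamma/\ell_1^2$. The sequence $u_1$ is arbitrary, so \eqref{series} forces $\|\sum_{i\ge1}\rho^i\T^i(B)\|\to0$. Hence $p^{-1}\sum_{i\ge1}\rho^i\tr(B\,\T^i(B))\to0$. The map $\T$ is self-adjoint and positive semidefinite for the trace inner product, so every term is nonnegative. The term $i=1$ gives
\[
\E\,\frac{\ip{G_1}{BG_1}^2}{p\,\|G_1\|^2}\to0.
\]
Since $\|G_1\|^2/p\sim1$, we conclude that $\ip{G_1}{AG_1}/p\sim\mu_a$.\qed

\end{document}
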